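\documentclass{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\Id}{\mathrm{Id}}

\title{Persistence thresholds and phase-locked states in finite
pulse-coupled networks of excitable neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-sustained activity is studied in fully coupled networks of $N\ge 3$
identical excitable quadratic integrate-and-fire neurons with total excitatory
coupling $G$. The dynamics conserves the {\it pattern} of the membrane
potentials, namely their class modulo M\"obius transformations. For
$\delta$-pulses we classify all the phase-locked states, i.e.\ the periodic
solutions with one spike per neuron and period, and we show that every pattern
has a sharp threshold in $G$ for persistent activity, periodic or not. The
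threshold is infinite if the largest exactly synchronous cluster contains more
than half of the neurons, and it equals $4$ if this cluster contains exactly
half. For the remaining, {\it balanced}, patterns it lies in
$(4,2N\sin(\pi/N)]$, and the upper value is reached only by the pattern of the
splay state. A balanced pattern carries at most two phase-locked states. The
slow one is a saddle on the boundary of the set of persistent solutions. The
fast one is elliptic within its pattern if $G\ge 3\pi/\sqrt2$. For step pulses
of any duration and $G\ge2\pi$, we prove that every balanced pattern carries a
phase-locked state. Finally, for $G\ge3\pi/\sqrt2$ and any compact set of
patterns with distinct potentials, sufficiently short step pulses turn the fast
states into a locally attracting family of Lyapunov stable periodic orbits.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{}{PERSISTENCE THRESHOLDS IN NETWORKS OF EXCITABLE NEURONS}

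\section{Introduction}
Neurons that are silent in isolation can keep each other firing through
recurrent excitation, and this is a standard model of working memory. For
quadratic integrate-and-fire (QIF) neurons the phenomenon is usually analyzed in
the infinite size limit \cite{HM,MPR}. There, in the units used below,
asynchronous persistent states exist when the total coupling $G$ is at least
$2\pi$. It has also been argued that persistent activity relies on asynchrony,
and that synchronizing the neurons switches it off \cite{Gutkin}. For a finite
network this raises a global question: from which arrangements of the neurons,
and at which coupling, can the activity last forever?

Dipoppa, Krupa, Torcini and Gutkin \cite{DKTG} examined the most symmetric
candidate, the {\it splay state}, in which the $N$ neurons fire in turn at equal
intervals. They derived an event-driven map for step pulses and for
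$\delta$-pulses, obtained the firing rates explicitly for $N\le4$, and studied
the Floquet spectrum. Their simulations with step pulses showed a continuous
family of periodic solutions around the splay state, all firing faster than the
splay state itself. Among the questions they left open are why these states are
periodic, and which unstable states separate sustained activity from rest.

Such families are related to the $N-3$ constants of motion found by Watanabe and
Strogatz \cite{WS}, which can be written as cross-ratios \cite{MMS}. For the
Kuramoto model, a level set of these constants contains exactly one incoherent
state, up to rotation, if no cluster holds half or more of the oscillators
\cite{WS,CEM}. Ronge, Zaks and Pereira \cite{RZP} proved the existence of an
attracting manifold of periodic orbits in certain ensembles coupled through a
global order parameter. These theorems concern coupling that is a smooth
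function of the phases. For theta and QIF neurons the Watanabe--Strogatz
reduction is worked out in \cite{Laing,PCP}, and a pair of excitable neurons
with delayed $\delta$-pulses is analyzed in \cite{LK}. To our knowledge, neither
the persistence thresholds nor the number of phase-locked states on an arbitrary
level set have been determined for the network of \cite{DKTG}.

In this paper we solve both problems for $\delta$-pulses and every $N\ge3$. We
call a level set a {\it pattern}, and we call it {\it balanced} if each exactly
synchronous cluster has fewer than $N/2$ neurons. A balanced pattern carries a
single curve of phase-locked states, with at most one fold
(Theorem~\ref{th:class}). The infimum $G_c$ of the coupling along this curve is
the threshold for persistent activity of any kind (Theorem~\ref{th:pers}). It
satisfies
\[
4<G_c\le 2N\sin(\pi/N)<2\pi ,
\]
with equality only for the splay pattern (Theorem~\ref{th:extr}). Among balanced
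patterns, perfect asynchrony is therefore the {\it hardest} to sustain. No
solution persists for $G\le4$, and for even $N$ this constant is optimal. On the
other hand, a synchronous cluster with more than $N/2$ neurons extinguishes the
activity however strong the coupling is. We also show that the slow phase-locked
states lie on the boundary between persistence and extinction
(Theorem~\ref{th:sep}), and that the fast ones are elliptic for
$G\ge3\pi/\sqrt2$, a bound independent of $N$ and of the pattern
(Theorem~\ref{th:stab}).

For step pulses our results are less complete. If $G\ge2\pi$, the family
observed in \cite{DKTG} is global, in the sense that every balanced pattern
carries a phase-locked state, whatever the duration and the overlap of the
pulses (Theorem~\ref{th:step}). We prove that such states attract their
neighbors only for short pulses, $G\ge3\pi/\sqrt2$, and compact sets of patterns
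with distinct potentials (Theorem~\ref{th:short}).

The analysis rests on two facts. Within a pattern, the event-driven map for
$\delta$-pulses is an explicit area-preserving map of two variables.
Furthermore, the Green function that governs the perturbations of a phase-locked
state is, up to an additive constant and a factor, the square of the Green
function that governs the state itself. The Schur product theorem then controls
all phase-locked states at once. For neurons placed exactly at their firing
threshold, our equations for these states become the discrete logarithmic
Minkowski problem for symmetric polygons, solved by Stancu
\cite{Stancu1,Stancu2}. The main estimate becomes an infinitesimal form of the
planar log-Brunn--Minkowski inequality \cite{BLYZ}. This analogy guided the
proofs, although none of those results is used in them.

In \S2 we introduce the model and its patterns, and in \S3 we derive and
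linearize the event-driven map. For $\delta$-pulses, the periodic solutions are
classified in \S4, persistence is analyzed in \S5 and stability in \S6. Step
pulses are the subject of \S7, and \S8 discusses the results. Four proofs are
deferred to the appendices: a compactness lemma (\S A), a concavity estimate
(\S B), the case of large clusters (\S C) and a degree argument (\S D).

\section{Model and Dynamical Regimes}
We consider the network of \cite{DKTG}, with $N\ge3$ and with time measured in
units of the membrane time constant:
\begin{equation}\label{QIF}
\dot v_i=v_i^2-1+I(t),\qquad
I(t)=\frac GN\sum_{\text{spikes }s}g(t-s),\qquad i=1,\dots,N .
\end{equation}
A neuron fires when $v_i$ reaches $+\infty$ and it restarts from $-\infty$, so
that $v_i$ moves on the circle $\mathbb R\cup\{\infty\}$. The coupling $G$ is
positive. The pulse $g$ is either the Dirac function ({\it $\delta$-pulses}) or
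the indicator function of $[0,T_s)$ divided by $T_s$ ({\it step pulses}). A
$\delta$-pulse of strength $w$ adds $w$ to all finite potentials and leaves
$\infty$ fixed.

A solution is {\it persistent} if it contains infinitely many spikes. Otherwise
all the neurons relax to the rest value $-1$, except for any that end exactly at
the unstable equilibrium $+1$. A {\it phase-locked state} is a periodic solution
in which each neuron fires once per period $P$; its firing rate is $1/P$. States
differing by a time shift are identified.

\paragraph*{Patterns}
The substitution $v=-\dot u/u$ turns \eqref{QIF} into the linear equation
\begin{equation}\label{Hill}
\ddot u+(I(t)-1)u=0 ,
\end{equation}
and spikes into zeros of $u$. At a $\delta$-pulse of strength $w$, $\dot u$
jumps by $-wu$. All the potentials are thus transported by the same orientation
preserving real M\"obius transformation. The class of $(v_1,\dots,v_N)$ modulo
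these transformations is conserved, and we call it the {\it pattern}.

Neurons with equal potentials form a {\it cluster}. Let $m$ be the number of
clusters. They fire in a fixed cyclic order, and we label them by an integer $n$
modulo $m$ in this order. We denote by $v_n$ the potential of cluster $n$, by
$p_n$ the fraction of the neurons that it contains, and by $w_n=Gp_n$ the
strength of its pulse. The firing times are $t_n$, and $T_n=t_{n+1}-t_n$. The
pattern is {\it balanced} if
\[
p_*:=\max_n p_n<\tfrac12 .
\]
This implies $m\ge3$, and it holds whenever the $N$ potentials are distinct. For
$m\ge3$ a pattern is specified by its ordered clusters and by the positive
cross-ratios
\begin{equation}\label{cross}
c_n=\frac{(v_{n+1}-v_{n-1})(v_n-v_{n+2})}{(v_{n+1}-v_{n+2})(v_n-v_{n-1})} .
\end{equation}
The {\it splay pattern} is, up to relabeling of the neurons, that of
$v_n=\cot(\pi n/N)$. It has $m=N$ and $c_n=4\cos^2(\pi/N)$.

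The following version of Lyapunov's classical inequality shows, in particular,
that spikes cannot accumulate in finite time.

\begin{lemma}\label{le:lyap}
Suppose that a neuron fires at time $0$ and next at time $P$, and that it
receives $\delta$-pulses of total strength $E$ at times $t_j\in(0,P)$. Then
\[
\coth t_j+\coth(P-t_j)\le E\quad\text{for some } j .
\]
In particular, $E\ge2\coth(P/2)>2$.
\end{lemma}

\begin{proof}
The corresponding solution $u$, taken positive on $(0,P)$, satisfies
$u(t)=\sum_jw_jD(t,t_j)u(t_j)$, where $D$ is the Dirichlet Green function of
$1-d^2/dt^2$. One has $0<D(t,s)\le D(t,t)=1/(\coth t+\coth(P-t))$. Choose for
$t$ the time $t_j$ at which $u(t_j)$ is largest. The last statement follows from
the convexity of $\coth$.
\end{proof}

\paragraph*{Closing currents}
We call a $P$-periodic nonnegative measure $I$ {\it closing} if every nonzero
real solution of \eqref{Hill} is antiperiodic, $u(t+P)=-u(t)$, and has exactly
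one zero per period. The current of a phase-locked state with $m\ge3$ is
closing. Indeed, the M\"obius map over one period fixes three points and is
therefore the identity, and the zeros of independent solutions interlace.
Conversely, if a periodic spike train with one spike per cluster and period
generates a closing current, the solutions of \eqref{Hill} vanishing at the
spike times form a phase-locked state.

Let $u_1,u_2$ be solutions with $u_1\dot u_2-u_2\dot u_1=1$, and set
$S(s,t)=u_1(s)u_2(t)-u_2(s)u_1(t)$. As a function of $t$, this is the solution
that vanishes at $s$ with slope $1$.

\begin{lemma}\label{le:closing}
Let $I$ be closing, with mass $G$ per period.

{\rm(a)} Every antiperiodic function $f$ of class $H^1$ satisfies
\begin{equation}\label{wirt}
\int|f|^2\,dI\le\int\bigl(|\dot f|^2+|f|^2\bigr)\,dt ,
\end{equation}
with integrals over one period. Equality holds exactly for the solutions of
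\eqref{Hill}. In particular, $G\le P+\pi^2/P$.

{\rm(b)} If on an interval $(t_0,t_0+P/2)$ the measure $I$ is greater than or
equal to its mirror image about $t_0$, then the two coincide there.
\end{lemma}

\begin{proof}
(a) It suffices to consider a real $f$, which must vanish somewhere. Let $u$ be
a nonzero solution vanishing at the same point. The difference between the two
sides of \eqref{wirt} is $\int u^2[\frac{d}{dt}(f/u)]^2dt$. The bound on $G$
follows from $f=e^{i\pi t/P}$.

(b) Take $t_0=0$. For two solutions $u,\tilde u$, integration by parts gives
\[
\int u(t)\tilde u(-t)\,dI
=\int\bigl[u(t)\tilde u(-t)-\dot u(t)\dot{\tilde u}(-t)\bigr]dt ,
\]
which is symmetric in $u$ and $\tilde u$. Hence $\int S(-t,t)\,dI=0$. The
function $S(-t,t)$ is odd, $P$-periodic and positive on $(0,P/2)$, and the claim
follows.
\end{proof}

The equality $G=P+\pi^2/P$ corresponds to a constant current, and it is the
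mean-field relation of \cite{HM,DKTG}.

\section{Event-driven map}
In this section the pattern is fixed and $m\ge3$. We denote by $z_n>0$ the {\it
spread} at time $t_n$, namely the difference between the highest and the lowest
finite potential, and we set $y_n=\log z_n$.

\subsection{$\delta$-pulses}
Let $x_n$ be the highest finite potential just after the pulse emitted at $t_n$.
At that instant $v_n=\infty$, $v_{n+1}=x_n$ and $v_{n-1}=x_n-z_n$, and the
pattern determines all the other potentials. In particular, \eqref{cross} gives
$v_{n+2}=x_n-z_n/c_n$.

If $x_n\le1$ there are no further spikes. If $x_n>1$, then $\coth T_n=x_n$, and
during this interval a potential $v$ evolves into the value $v'$ given by
\begin{equation}\label{free}
(x_n-v)(x_n+v')=x_n^2-1 .
\end{equation}
Cluster $n$ arrives at $-x_n$, and cluster $n+2$ at $-x_n+c_n(x_n^2-1)/z_n$.
After adding the next pulse we obtain
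\begin{equation}\label{map}
z_{n+1}=\frac{c_n(x_n^2-1)}{z_n},\qquad x_{n+1}=z_{n+1}-x_n+w_{n+1} .
\end{equation}
This map preserves the area form $dy\wedge dx$. The composition of $m$
consecutive steps will be called the {\it return map}. An equivalent form of
\eqref{map} is
\begin{equation}\label{rec}
R_n(y):=x_{n-1}+x_n-z_n=w_n,\qquad
x_n=\sqrt{1+z_nz_{n+1}/c_n}\; .
\end{equation}
Persistent solutions correspond exactly to the positive sequences
$(z_n)_{n\ge0}$ that satisfy \eqref{rec} for $n\ge1$. Phase-locked states
correspond to the $m$-periodic ones. All of this, like \S2, remains valid for
arbitrary positive strengths $w_n$, with $G=\sum w_n$ and $p_n=w_n/G$. We shall
use this freedom in the proofs.

\paragraph*{Splay state}
For the splay pattern, the constant solutions of \eqref{rec} have $T_n=T=P/N$
and $z_n=2\cos(\pi/N)/\sinh T$. The splay state of period $P$ therefore exists
at the coupling
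\begin{equation}\label{GN}
\cG_N(P)=2N\,\frac{\cosh(P/N)-\cos(\pi/N)}{\sinh(P/N)} .
\end{equation}
This function decreases from $+\infty$ to its minimum $2N\sin(\pi/N)$ and then
increases towards $2N$. For $N=3,4$ the minimum reproduces the thresholds
$G/N=\sqrt3,\sqrt2$ of \cite{DKTG}.

\subsection{Step pulses}
Let $m=N$, let $T_s$ be small, and set $J=G/(NT_s)$. Consider a single pulse
starting at $t=0$, and let $u_c,u_s$ be the solutions of \eqref{Hill} with
initial data $(1,0)$ and $(0,1)$. Relation \eqref{free} is replaced by
$(X-v)(Y+v')=u_s^{-2}$, where $X=u_c/u_s$ and $Y=\dot u_s/u_s$. After the end of
the pulse, the quantities
\[
b=\dot u_s^2-u_s^2=1-Ju_s(T_s)^2,\qquad
e=u_cu_s-\dot u_c\dot u_s=Ju_c(T_s)u_s(T_s)
\]
are constant. Moreover $u_s^{-2}=(Y^2-1)/b$ and, since the Wronskian is $1$,
$Y=bX+e$.

Let $X_n$ be the highest finite potential at $t_n$, and now define
$x_n=bX_n+e$. The next spike occurs when $X(T_n)=X_n$. Since $Y$ decreases to
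$1$, this happens after the end of the pulse exactly when $1<x_n<Y(T_s)$. As
long as this condition holds, the argument of \S3.1 gives
\begin{equation}\label{mapstep}
z_{n+1}=\frac{c_n(x_n^2-1)}{b\,z_n},\qquad x_{n+1}=b\,(z_{n+1}-x_n)+e .
\end{equation}
In the variables $(y,x)$ this map has constant Jacobian $b<1$. As $T_s\to0$ we
have $(b,e)\to(1,G/N)$ and $Y(T_s)\to\infty$.

\subsection{Linearized map}
We return to $\delta$-pulses and consider a phase-locked state. We regard
$R=(R_n)$ and $P=\sum T_n$ as functions of $y\in\mathbb R^m$. With
$k_n=(x_n^2-1)/(2x_n)=1/\sinh 2T_n$, a perturbation $\psi$ of $y$ produces the
variations
\begin{gather}
(DR\,\psi)_n=k_{n-1}(\psi_{n-1}+\psi_n)+k_n(\psi_n+\psi_{n+1})-z_n\psi_n ,
\label{DR}\\
dT_n(\psi)=-\tfrac12(\psi_n+\psi_{n+1})\tanh T_n . \label{dT}
\end{gather}
We introduce the antiperiodic Green function of $1-d^2/dt^2$ and the periodic
Green function of $2-\frac12d^2/dt^2$. For $|t|\le P$ they are
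\[
A(t)=\frac{\sinh(P/2-|t|)}{2\cosh(P/2)},\qquad
B(t)=\frac{\cosh(P-2|t|)}{2\sinh P} ,
\]
and they are related by
\begin{equation}\label{square}
B(t)=\frac1{2\sinh P}+\frac{A(t)^2}{A(0)} .
\end{equation}

Let $\sB$ be the positive definite $m\times m$ matrix $(B(t_i-t_j))$, and let
$W=\mathrm{diag}(w_n)$. The function $\sum_jB(t-t_j)f_j$ solves
$\ddot\psi=4\psi$ between the spikes, and its derivative jumps by $-2f_n$ at
$t_n$. Consequently
\[
(\sB^{-1}\psi)_n=(\coth2T_{n-1}+\coth2T_n)\psi_n-k_{n-1}\psi_{n-1}-k_n\psi_{n+1}.
\]
Since $\coth T_n-k_n=\coth2T_n$ and $\coth2T_n-k_n=\tanh T_n$, equations
\eqref{rec}, \eqref{DR} and \eqref{dT} give
\begin{equation}\label{DRB}
DR=W-\sB^{-1},\qquad dP(\psi)=-\tfrac12\sum_n(\sB^{-1}\psi)_n .
\end{equation}
The next lemma is the main estimate of the paper. It concerns the quadratic form
$q(f)=f^{\mathsf T}(\sB-W^{-1})f$.

\begin{lemma}\label{le:schur}
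Consider a phase-locked state for $\delta$-pulses, with $m\ge3$ and arbitrary
positive strengths. Then $w_n<2\coth(P/2)$ for all $n$, and $G>4\coth(P/2)$; in
particular $p_*<1/2$. Moreover
\[
q(f)<0\qquad\text{whenever } f\ne0 \text{ and } \textstyle\sum_nf_n=0 .
\]
\end{lemma}

\begin{proof}
The matrices $K_{ij}=\sqrt{w_iw_j}\,A(t_i-t_j)$ and
$\Gamma_{ij}=A(t_i-t_j)/A(0)$ are positive definite, because $A$ is the Green
function of a positive operator. If $K\chi=\lambda\chi$, the antiperiodic
function $u=\sum_jA(\cdot-t_j)\sqrt{w_j}\chi_j$ satisfies
$u-\ddot u=\lambda^{-1}Iu$. Inequality \eqref{wirt} then gives $\lambda\le1$.
The eigenvectors with $\lambda=1$ are the vectors $(\sqrt{w_j}\,u(t_j))$, where
$u$ solves \eqref{Hill}, and they form a plane. Since $m\ge3$, we obtain
$GA(0)=\mathrm{tr}\,K>2$.

A nonzero solution cannot vanish at $m-1\ge2$ spike times of one period, so no
coordinate vector lies in that plane. Hence $w_nA(0)=K_{nn}<1$. As
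$A(0)=\frac12\tanh(P/2)$, the first claims are proved.

Now let $\sum f_n=0$ and write $f=W^{1/2}\chi$. The constant term of
\eqref{square} does not contribute to $q(f)$. Denoting by $\circ$ the entrywise
product, and using $\Gamma_{nn}=1$, we find
\[
q(f)=\chi^{\mathsf T}(K\circ\Gamma-\Id)\chi
=-\chi^{\mathsf T}\bigl[(\Id-K)\circ\Gamma\bigr]\chi .
\]
By the Schur product theorem \cite{HJ}, the entrywise product of two positive
semidefinite matrices is positive semidefinite. We apply it to $\Id-K$ and
$\Gamma-\varepsilon\Id$, with $\varepsilon>0$ small, and obtain
$q(f)\le-\varepsilon\sum_n(1-K_{nn})\chi_n^2<0$.
\end{proof}

We record two consequences. First, let $H=W^{1/2}\sB W^{1/2}$. The form $q$ is
congruent to $H-\Id$, and $DR$ is congruent to $\Id-H^{-1}$. Thus $q$, $DR$ and
$H-\Id$ have the same numbers of positive, zero and negative eigenvalues, and by
Lemma~\ref{le:schur} at least $m-1$ of them are negative. Second, suppose that
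$DR\,\psi=\alpha w$ for a scalar $\alpha$, and set $f=\sB^{-1}\psi$. Then
\eqref{DRB} yields
\begin{equation}\label{key}
(\sB-W^{-1})f=\alpha\,(1,\dots,1)^{\mathsf T},\qquad
\sum_nf_n=-2\,dP(\psi),\qquad q(f)=-2\alpha\,dP(\psi).
\end{equation}

\section{Continuous Family of Periodic Solutions for $\delta$-pulses}
We begin with the patterns that are not balanced. There is no phase-locked state
if $m=1$, by Lemma~\ref{le:lyap}, or if $m\ge3$, by Lemma~\ref{le:schur}. If
$m=2$, periodicity is equivalent to $\coth T_0+\coth T_1=w_0=w_1$. This requires
two equal clusters, and it then gives a one-parameter family of states for each
$G>4$. All the other phase-locked states are described by the following theorem.

\subsection{Classification}
\begin{theorem}\label{th:class}
Consider $\delta$-pulses and a balanced pattern. For every $P>0$ there is
exactly one coupling $G=\cG(P)$ at which the pattern carries a phase-locked
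state of period $P$, and this state is unique. The function $\cG$ is analytic,
and
\[
\lim_{P\to0}\cG(P)=\infty,\qquad\lim_{P\to\infty}\cG(P)=2/p_* .
\]
There is $P_c\in(0,\infty]$ such that $\cG'<0$ on $(0,P_c)$ and $\cG'>0$ on
$(P_c,\infty)$.
\end{theorem}

We set $G_c=\inf\cG$. We call a state {\it fast} if $P<P_c$ and {\it slow} if
$P>P_c$. The pattern has exactly one fast state for each $G>G_c$, and exactly
one slow state for each $G\in(G_c,2/p_*)$. The only other phase-locked state is
the one at the fold $G=G_c$, which is present when $P_c<\infty$.

\begin{proof}
{\it Existence and uniqueness.} We keep the cross-ratios fixed and let the
strengths vary. Define
\[
\Omega=\{y\in\mathbb R^m:R_n(y)>0\ \forall n\},\qquad
\Delta=\{p:\ 0<p_n<\tfrac12,\ \textstyle\sum p_n=1\} .
\]
Each $y\in\Omega$ is a phase-locked state for the strengths $w=R(y)$. By
Lemma~\ref{le:schur}, the formula $\Phi(y)=(w/\sum w_n,\,P)$ defines an analytic
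map from $\Omega$ to $\Delta\times(0,\infty)$. Both spaces have dimension $m$.

The set $\Omega$ is connected. Indeed, for $0<\theta\le1$ one has
$x_n(\theta z)\ge\theta x_n(z)$, so $\Omega$ is invariant under
$z\mapsto\theta z$. It also contains all the points with $z\in(0,2)^m$.

The map $\Phi$ is a local diffeomorphism. If $D\Phi\,\psi=0$, then
$DR\,\psi=\alpha w$ and $dP(\psi)=0$. By \eqref{key} we have $\sum f_n=0$ and
$q(f)=0$. Lemma~\ref{le:schur} gives $f=0$, and so $\psi=0$.

The map $\Phi$ is proper. If $(p,P)$ stays in a compact set, then by
Lemma~\ref{le:compact} in \S A the coupling $G$ and the intervals $T_n$ stay in
a compact subset of $(0,\infty)$. The relations $z_n<x_{n-1}+x_n$ and
$z_nz_{n+1}=c_n/\sinh^2T_n$ then bound $y$, while $R(y)=Gp$ stays bounded below.

A proper local diffeomorphism is a covering map. Since $\Omega$ is connected and
$\Delta\times(0,\infty)$ is convex, $\Phi$ is a diffeomorphism. Fixing $p$, we
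obtain an analytic curve $y(P)$ with
\begin{equation}\label{curve}
R(y(P))=\cG(P)\,p ,
\end{equation}
which contains all the phase-locked states of the pattern.

{\it Limits.} Lemma~\ref{le:schur} gives
$4\coth(P/2)<\cG(P)<2\coth(P/2)/p_*$. As $P\to\infty$ the longest interval $T_n$
diverges, and so $\min_nz_n\to0$. Since $w_n>2-z_n$, it follows that
$\liminf\cG\ge2/p_*$.

{\it At most one fold.} It suffices to show that $\cG''>0$ wherever $\cG'=0$. At
such a point $y'\ne0$ and $DR\,y'=0$, that is, $y'=\sB Wy'$. The matrix $\sB W$
has positive entries. It is similar to $H$, so its other eigenvalues lie in
$(0,1)$. By Perron's theorem, one of the vectors $\pm y'$ is positive; call it
$\psi$. Since $\psi_n=\sum_jB(t_n-t_j)w_j\psi_j$ and $|\dot B|<2B$, we have
$e^{-2T_n}<\psi_{n+1}/\psi_n<e^{2T_n}$. Equivalently,
\begin{equation}\label{harnack}
|\psi_{n+1}-\psi_n|<s_n/x_n,\qquad s_n:=\psi_n+\psi_{n+1} .
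\end{equation}
We differentiate \eqref{curve} twice and take the scalar product with $\psi$. As
$DR$ is symmetric, the term containing $y''$ vanishes, and
\[
\cG''\sum_np_n\psi_n=\tfrac12\sum_nk_n(1+x_n^{-2})s_n^3-\sum_nz_n\psi_n^3 .
\]
Multiplying $(DR\,\psi)_n=0$ by $\psi_n^2$ and summing over $n$ shows that the
last sum equals $\sum_nk_ns_n(\psi_n^2+\psi_{n+1}^2)$. Therefore
\[
\cG''\sum_np_n\psi_n
=\tfrac12\sum_nk_ns_n\bigl[s_n^2/x_n^2-(\psi_{n+1}-\psi_n)^2\bigr] ,
\]
which is positive by \eqref{harnack}.
\end{proof}

\subsection{Extremality of the splay state}
\begin{theorem}\label{th:extr}
For $\delta$-pulses, every balanced pattern and every $P>0$,
\begin{equation}\label{bounds}
4\coth(P/2)<\cG(P)\le\cG_N(P)<P+\pi^2/P ,
\end{equation}
and $\cG(P)=\cG_N(P)$ only for the splay pattern. Consequently
\[
4<G_c\le2N\sin(\pi/N),
\]
with equality only for the splay pattern. For $G>2N\sin(\pi/N)$, the fast splay
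state has a strictly lower firing rate than the fast state of any other balanced
pattern.
\end{theorem}

\begin{proof}
The first inequality is in Lemma~\ref{le:schur}. Next, every $T_n$ is at most
$P/2$. Otherwise all the spikes would lie in an open half period, contrary to
Lemma~\ref{le:closing}(b).

Set $\omega=\pi/P$. We apply \eqref{wirt} to the antiperiodic function that
equals $e^{i\omega t_n}$ at each $t_n$ and solves $\ddot f=f$ between the
spikes. This gives
\[
G\le\sum_{n=1}^m\eta(T_n),\qquad
\eta(T)=2\,\frac{\cosh T-\cos\omega T}{\sinh T} .
\]
We show in \S B that $\eta$ is strictly concave on $[0,P/2]$. As $\eta(0)=0$ and
$\eta'(0)=1+\omega^2$, we obtain
\[
G\le m\,\eta(P/m)\le N\eta(P/N)=\cG_N(P)<P(1+\omega^2) .
\]
If $G=\cG_N(P)$, then $m=N$ and all the $T_n$ are equal. Equation \eqref{rec}
then gives $c_n=4\cos^2(\pi/N)$, which is the splay pattern.

The infimum $G_c$ is either attained or equal to $2/p_*$, and in both cases it
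exceeds $4$. For a pattern other than the splay pattern we have $\cG<\cG_N$
everywhere. Evaluating this inequality at the minimum point of $\cG_N$, and at
the period of the fast splay state, gives the two remaining statements.
\end{proof}

For distinct potentials $2/p_*=2N>G_c$, and hence $P_c<\infty$. The number of
phase-locked states of such a pattern is $0$ for $G<G_c$, $1$ for $G=G_c$, $2$
for $G_c<G<2N$, and $1$ for $G\ge2N$.

\section{Persistence and Extinction for $\delta$-pulses}
We now consider arbitrary solutions, which need not be periodic.

\begin{theorem}\label{th:pers}
Consider $\delta$-pulses and any pattern.

{\rm(a)} If $p_*<1/2$, the pattern has persistent solutions for $G>G_c$ and none
for $G<G_c$.

{\rm(b)} If $p_*=1/2$, it has persistent solutions if and only if $G>4$.

{\rm(c)} If $p_*>1/2$, it has no persistent solution, for any $G$.

In particular, no solution is persistent when $G\le4$. If $N$ is even and $G>4$,
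there are persistent solutions with distinct potentials.
\end{theorem}

\begin{proof}
Parts (b) and (c) are proved in \S C. In (a), the fast state is persistent for
$G>G_c$. For the converse, assume that $G<2/p_*$; this includes every $G<G_c$.
We write \eqref{rec} as $z=\cF(z)$, where
\[
\cF(z)_n=\sqrt{1+z_{n-1}z_n/c_{n-1}}+\sqrt{1+z_nz_{n+1}/c_n}-w_n .
\]
The map $\cF$ is order preserving on nonnegative sequences, and
$\cF(0)_n=2-w_n>0$. The iterates $Z^{(k)}=\cF^k(0)$ are therefore $m$-periodic
and increase with $k$. By induction on $k$, a persistent solution satisfies
\begin{equation}\label{lower}
z_n\ge Z^{(k)}_n\qquad\text{for all }n\ge k .
\end{equation}
If one component of $Z^{(k)}$ diverged, then its neighbors, and hence all the
components, would diverge. By \eqref{lower} we would have $z_n\to\infty$ and
$T_n\to0$, contrary to Lemma~\ref{le:lyap}. So if a persistent solution exists,
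$Z^{(k)}$ converges to a positive periodic solution of \eqref{rec}, and
$G\ge G_c$.

For the last statement, choose $P$ with $4\coth(P/2)<G$. Consider the current of
period $P/2$ with $N/2$ pulses of strength $G'/N$ at the times
$0,\varepsilon,2\varepsilon,\dots$. For $\varepsilon=0$, the transfer matrix of
\eqref{Hill} over a time $P/2$ has trace $2\cosh(P/2)-(G'/2)\sinh(P/2)$. This
has a simple zero at $G'=4\coth(P/2)$, corresponding to two clusters in
antiphase. For small $\varepsilon>0$ the trace vanishes at some nearby $G'<G$.
The square of the transfer matrix is then $-\Id$, and by continuity the current
is closing with period $P$. We obtain a pattern with distinct potentials and
$G_c\le G'<G$.
\end{proof}

The same iteration shows that the slow states act as a barrier between
persistence and extinction.

\begin{theorem}\label{th:sep}
Consider $\delta$-pulses, a balanced pattern and $G_c<G<2/p_*$. Let $Z_n$ be the
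spreads of the slow state. Every persistent solution with this pattern satisfies
$\liminf_{n\to\infty}(z_n-Z_n)\ge0$. A solution with this pattern such that
$z_j\ge Z_j$ and $z_l<Z_l$, for some $l>j\ge0$, is not persistent. In
particular, the slow state lies on the boundary of the set of persistent
solutions.
\end{theorem}

\begin{proof}
The iterates $Z^{(k)}$ lie below both phase-locked states, and so they converge
to the smaller of the two. Since $T_n$ decreases when the spreads increase, the
limit is $Z$. The first claim now follows from \eqref{lower}.

Suppose that $z$ is persistent and $z_j\ge Z_j$. Define $\tilde z_n=Z_n$ for
$n\le j$ and $\tilde z_n=\min(z_n,Z_n)$ for $n>j$. By monotonicity,
$\cF(\tilde z)\le\tilde z$ on all of $\mathbb Z$. Hence $Z^{(k)}\le\tilde z$ for
all $k$, which gives $z_l\ge Z_l$ for all $l>j$.

Finally, start from the slow state and lower all the finite potentials by the
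same arbitrarily small amount just after $t_0$. Then $z_0=Z_0$, and $z_1<Z_1$ by
\eqref{map}. The activity therefore stops.
\end{proof}

\section{Linear Stability for $\delta$-pulses}
The conserved cross-ratios contribute Floquet multipliers equal to $1$. It
remains to locate the two multipliers of the return map, whose product is $1$.
The time reversal symmetry discussed in \cite{DKTG} does not decide this: it
pairs each multiplier with its inverse, and it is shared by the fast and the
slow splay state.

\begin{theorem}\label{th:stab}
Consider $\delta$-pulses and a balanced pattern.

{\rm(a)} A slow state has real multipliers $\mu>1$ and $1/\mu$.

{\rm(b)} A fast state has no positive real multiplier. If $P<\pi/\sqrt2$, and in
particular if $G\ge3\pi/\sqrt2$, it is elliptic: its two multipliers are not
real and lie on the unit circle.

{\rm(c)} If the potentials are distinct, then for almost every
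$G\ge3\pi/\sqrt2$ the fast state is orbitally Lyapunov stable among the
solutions with the same pattern.
\end{theorem}

\begin{proof}
Let $\cJ$ be minus the operator \eqref{DR}, acting on sequences indexed by
$\mathbb Z$. The linearized dynamics is $\cJ\psi=0$, and $\cJ$ is an
$m$-periodic Jacobi operator with negative off-diagonal entries. We recall the
Floquet theory of such operators \cite[Ch.~7]{Teschl}. Let $\lambda_0,\lambda_1$
be the two lowest periodic eigenvalues, and $\lambda_0',\lambda_1'$ the two
lowest antiperiodic ones. Then $\lambda_0<\lambda_0'\le\lambda_1'<\lambda_1$.
The trace of the monodromy matrix of $\cJ\psi=\lambda\psi$ is larger than $2$
for $\lambda<\lambda_0$, smaller than $2$ on $(\lambda_0,\lambda_1)$, and in
$(-2,2)$ on $(\lambda_1',\lambda_1)$. By \S3.3 we always have $\lambda_1>0$.

We apply \eqref{key} to $\psi=y'(P)$. This gives $\sum f_n=-2$ and
$q(f)=-2\cG'/\cG$. It also shows that $f$ is $q$-orthogonal to the hyperplane of
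vectors with zero sum, on which $q$ is negative definite. For a slow state $q$
is therefore negative definite, so $\lambda_0>0$, and (a) follows. For a fast
state $q(f)>0$, so $\lambda_0<0<\lambda_1$ and the trace is smaller than $2$.

On an antiperiodic sequence $\psi$, the quadratic form of $\cJ$ over one period
is the minimum of $\int(\frac12\dot\phi^2+2\phi^2)\,dt-\int\phi^2dI$ among the
antiperiodic functions $\phi$ with $\phi(t_n)=\psi_n$. Take $\psi_n=u(t_n)$,
where $u$ solves \eqref{Hill}. By the equality case of \eqref{wirt} and
Wirtinger's inequality, the form is at most
\[
\int\bigl(u^2-\tfrac12\dot u^2\bigr)dt\le
\Bigl(1-\frac{\pi^2}{2P^2}\Bigr)\int u^2dt .
\]
For $P<\pi/\sqrt2$ the form is thus negative definite on a plane. Hence
$\lambda_1'<0<\lambda_1$, and the state is elliptic. By \eqref{bounds} we have
$\cG(\pi/\sqrt2)<3\pi/\sqrt2$. For $G\ge3\pi/\sqrt2$ the fast state therefore
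has $P<\pi/\sqrt2$, which completes (b).

For (c) we use R\"ussmann's theorem \cite{Russmann}: an elliptic fixed point of
a real analytic area-preserving map of the plane is Lyapunov stable if its
rotation number is Diophantine. The trace is analytic in $P$. It is not
constant, because both fast and slow states exist. The rotation number is
therefore Diophantine for almost every $P$ at which the state is elliptic. Since
$\cG$ is a diffeomorphism on $(0,P_c)$, (c) follows.
\end{proof}

\section{Periodic Solutions for Step Pulses}
\subsection{Pulses of arbitrary duration}
For step pulses, the existence part of the theory holds without any restriction
on the overlap of the pulses. Let $\nu_1=(G+\sqrt{G^2-4\pi^2})/(2\pi^2)$ be the
larger of the two mean-field firing rates.

\begin{theorem}\label{th:step}
Consider step pulses of any duration $T_s>0$, and let $G\ge2\pi$. Every balanced
pattern carries a phase-locked state whose firing rate satisfies
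$\nu_1\le1/P<\nu_1+1/T_s$.
\end{theorem}

The proof, given in \S D, continues the unique state of Theorem~\ref{th:class}
along a deformation of the pulse shape.

\subsection{Non-overlapping pulses}
In \cite{DKTG} the splay state was found numerically to have the lowest firing
rate for the amplitude $J=15$ and the duration $3$\,ms. With a membrane time
constant of $20$\,ms this means $T_s=0.15$. These values satisfy the hypotheses
of the next proposition, with $\tilde w\approx2.13$.

\begin{proposition}\label{pr:rate}
Let $J=G/(NT_s)>1$ and $\kappa=\sqrt{J-1}$. Assume that
$\kappa T_s<2\arctan\kappa$ and $\tilde w:=J\sin(\kappa T_s)/\kappa\ge2$. Then
every phase-locked state with distinct potentials and non-overlapping pulses
either is a splay state, or fires strictly faster than a splay state of the same
network.
\end{proposition}

\begin{proof}
Define $a>0$ by $\coth a=\kappa\cot(\kappa T_s/2)$. Let $M$ be the transfer
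matrix of \eqref{Hill} across one pulse, and $F$ the free transfer matrix over a
time $a$. The solution that is odd about the center of the pulse shows that
$F^{-1}MF^{-1}$ fixes the vector $(0,1)^{\mathsf T}$. Having determinant $1$,
this is the matrix of a $\delta$-pulse, and its strength is
$M_{12}-M_{21}=\tilde w$.

We may thus replace each step pulse by an interval of length $2a$ with this
$\delta$-pulse at its center. The odd solution has exactly one zero in both
intervals, so closing currents correspond to closing currents. We obtain a
phase-locked state for $\delta$-pulses, with coupling $N\tilde w\ge2N$ and
period $\tilde P=P+N(2a-T_s)$. It is a fast state. By Theorem~\ref{th:extr},
either it is the splay state, or $\tilde P$ is smaller than the splay period. In
the second case the splay intervals exceed $\tilde P/N\ge2a$, so the replacement
can be reversed for the splay state too.
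\end{proof}

\subsection{Short pulses}
An area-preserving map has no attracting fixed points. A small positive pulse
duration changes this.

\begin{theorem}\label{th:short}
Let $G\ge3\pi/\sqrt2$, and let $\mathcal K$ be a compact set of patterns with
distinct potentials. For step pulses with $T_s>0$ sufficiently small, the fast
states continue to a family of phase-locked states, parametrized analytically by
the patterns in a neighborhood of $\mathcal K$. Besides the trivial multiplier,
each state has $N-3$ multipliers equal to $1$ and two of modulus $b^{N/2}<1$.
Each is orbitally Lyapunov stable. Every solution starting close enough to the
family converges exponentially to the member that has its own pattern.
\end{theorem}

\begin{proof}
For $(b,e)=(1,G/N)$, the fast state is the only elliptic fixed point of the
return map of \eqref{mapstep}, by Theorems~\ref{th:class} and~\ref{th:stab}. The
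implicit function theorem and the compactness of $\mathcal K$ allow us to
continue it analytically in the cross-ratios and in $(b,e)$. The multipliers
remain non-real, and the $x_n$ remain in a compact subset of $(1,\infty)$. For
small $T_s$ the condition $1<x_n<Y(T_s)$ therefore holds near these fixed
points, and there \eqref{mapstep} is the true dynamics.

The two multipliers are complex conjugate and their product is $b^N<1$. In a
suitable norm, the return map is then a contraction near the fixed point,
uniformly for nearby patterns. The pattern is conserved and the fixed point
depends continuously on it, so the remaining claims follow.
\end{proof}

\section{Conclusions}
For finite networks of identical excitable QIF neurons with $\delta$-pulses, we
have classified the phase-locked states and characterized the persistence
threshold of every pattern. Three values of the coupling, all independent of
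$N$, organize the dynamics. For $G\le4$ all activity stops. For $G\ge2\pi$ every
balanced pattern can be sustained. For $G\ge3\pi/\sqrt2$ the fast state of every
balanced pattern is elliptic.

These results make precise the role of asynchrony in this model. Every balanced
pattern other than the splay pattern can be sustained at a lower coupling than
the splay state, whereas a synchronous majority can never be sustained. Under
the hypotheses of Theorem~\ref{th:short}, the dynamics near the fast states
contracts within each pattern. This explains why perturbed splay states settle
on periodic orbits in that regime. The network then retains the $N-3$ continuous
parameters of its pattern, in addition to the fact that it is active.

Some questions remain open. We have shown that the slow states lie on the
boundary of the set of persistent solutions, but we have not described the whole
boundary. We have not determined the lowest threshold for odd $N$, nor which
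fast states with $P\ge\pi/\sqrt2$ are elliptic. For long step pulses we have
proved existence only, and the number and the stability of the states of a
general pattern are still to be found.

\appendix

\section{Compactness of the set of phase-locked states}
We treat $\delta$-pulses and step pulses together. For $P>0$, $0<\rho\le1$ and
$0\le\beta<1$, let $h$ be the following $P$-periodic measure: in each period it
has mass $1-\rho$ spread uniformly over the period, and mass $\rho$ spread
uniformly over $[0,\beta P]$. For $\beta=0$ the second part is an atom. The
choice $(\rho,\beta)=(1,0)$ gives $\delta$-pulses. A periodic train of step
pulses with $T_s=(k+\beta)P$, where $k\ge0$ is an integer and $0<\beta<1$,
corresponds to $\rho=\beta/(k+\beta)$. We consider the currents
\begin{equation}\label{Ih}
I=G\sum_{j=1}^mp_j\,h(\cdot-t_j),\qquad t_n<t_{n+1},\quad t_{n+m}=t_n+P .
\end{equation}
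Write $S_{i,j}=S(t_i,t_j)$. The neuron that fires at $t_j$ has potential
$-\partial_tS(t_j,t)/S(t_j,t)$. A cross-ratio of these potentials is obtained by
replacing each difference $v_i-v_j$ by $S_{i,j}$. In particular, \eqref{cross}
becomes
\begin{equation}\label{Cn}
C_n:=\frac{S_{n-1,n+1}\,S_{n,n+2}}{S_{n-1,n}\,S_{n+1,n+2}}=c_n .
\end{equation}

\begin{lemma}\label{le:compact}
Fix the cross-ratios of a pattern with $m\ge3$. Let $(p,P,\rho,\beta)$ range
over a compact subset of $\Delta\times(0,\infty)\times(0,1]\times[0,1)$. The
data $(p,P,\rho,\beta,T_1,\dots,T_m,G)$ for which \eqref{Ih} is closing and
\eqref{Cn} holds form a compact set, on which $G>0$ and all $T_n>0$.
\end{lemma}

\begin{proof}
Take a sequence of such data, with $t_0=0$. By Lemma~\ref{le:closing}(a), $G$ is
bounded. We may therefore assume that the parameters, $G$ and the spike times
converge, so that the currents converge weakly. The Volterra equation
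\[
S(s,t)=\sinh(t-s)-\int_s^t\sinh(t-r)\,S(s,r)\,dI(r)
\]
has an integrand that vanishes at both end points. Hence the functions $S$
converge locally uniformly to that of the limit current. In the limit, $S$ is
antiperiodic and nonnegative for $s<t<s+P$. It is positive there, because a
nonzero solution changes sign at each zero. The limit current is thus closing,
and in particular $G>0$.

It remains to exclude that two spike times $t_i,t_j$ merge modulo $P$. Suppose
that they do. If two further times $t_k,t_l$ stayed away from their common
limit, then $S_{i,j}S_{k,l}/(S_{i,k}S_{j,l})$ would tend to $0$. This is
impossible, since this ratio is a fixed cross-ratio of four distinct potentials.
So at least $m-1$ spike times merge, and the limit current has the form
\[
G\bigl[\theta\,h(\cdot-t')+(1-\theta)\,h(\cdot-t'')\bigr],\qquad
0\le\theta<\tfrac12,\quad t'\ne t''\ \ (\mathrm{mod}\ P).
\]

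Let $h_0$ be the translate of $h$ that is centered at $0$. Choose the origin so
that the two pulses are centered at $-s$ and $s$, with $0<s<P/2$ and the
stronger pulse at $s$. The current minus its mirror image about $0$ is then
\[
G(1-2\theta)\bigl[h_0(\cdot-s)-h_0(\cdot+s)\bigr] .
\]
On the circle, every point of $(0,P/2)$ is closer to $s$ than to $-s$, so this
measure is nonnegative on $(0,P/2)$. It is odd, and it is not zero because
$\rho>0$ and $\beta<1$. This contradicts Lemma~\ref{le:closing}(b).
\end{proof}

\section{Concavity of the function $\eta$}
Let $\varphi(T)=\frac12\eta''(T)\sinh^3T$. A direct computation gives
\[
\varphi=2\cosh T-2\omega\sin\omega T\cosh T\sinh T
+(\omega^2\sinh^2T-\cosh^2T-1)\cos\omega T .
\]
Hence $\varphi(0)=0$, and
\[
\frac{\varphi'(T)}{\sinh T}=-2\zeta(T)-(\omega+\omega^3)\sin\omega T\sinh T ,
\]
where $\zeta(T)=\cos\omega T\cosh T+\omega\sin\omega T\sinh T-1$. We have
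$\zeta(0)=0$, and $\zeta'=(1+\omega^2)\cos\omega T\sinh T\ge0$ as long as
$\omega T\le\pi/2$. Therefore $\varphi'<0$, and so $\eta''<0$, on $(0,P/2]$.

\section{Clusters containing at least half of the neurons}
Here we prove parts (b) and (c) of Theorem~\ref{th:pers}. Let $w=Gp_*$ be the
strength of a largest cluster, and let $E=G-w$. A {\it cycle} is the interval
between two consecutive spikes of this cluster. A persistent solution has
infinitely many cycles, and in each of them every other cluster fires once. The
M\"obius map over a cycle fixes $\infty$, so it is affine and increasing.

\paragraph*{Exactly one half}
Here $E=G/2$, and Lemma~\ref{le:lyap} shows that $G>4$ is necessary. Conversely,
let $G>4$. Just after a pulse of the large cluster, the other potentials can be
written as $\xi+\sigma\zeta_j$. The numbers $\zeta_j$ are fixed by the pattern,
while $\xi\in\mathbb R$ and $\sigma>0$ are arbitrary. One cycle maps
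$(\xi,\sigma)$ to $(\xi',\lambda\sigma)$, where $\lambda$ is the slope of the
affine map.

For $\sigma=0$ and $1<\xi<G/2-1$ we have a state with two clusters. Applying
\eqref{free} twice gives
\[
\xi'=\xi,\qquad\lambda=\frac{(G/2-\xi)^2-1}{\xi^2-1} .
\]
Choose $\xi_0\in(G/4,G/2-1)$, so that $\lambda<1$ at $(\xi_0,0)$. Near this
point, $\xi'$ and $\lambda$ are smooth functions of $\xi$ and $\sigma\ge0$,
because the firing order is fixed and each spike is a transversal crossing in
the coordinate $-1/v$. In a neighborhood we therefore have
$\lambda\le\bar\lambda<1$ and $|\xi'-\xi|\le L\sigma$, for some constants
$\bar\lambda$ and $L$. Along the orbit of $(\xi_0,\sigma)$ with small
$\sigma>0$, the total displacement of $\xi$ is at most
$L\sigma/(1-\bar\lambda)$. The orbit never leaves the neighborhood, and it is
persistent.

\paragraph*{More than one half}
Now $d=w-E>0$. Suppose that a solution is persistent. At each spike of the large
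cluster we record the potentials $a_j$ of the other clusters, after adding half
of its pulse. Over a cycle $[0,P]$ they are transformed by an increasing affine
map $f$, which depends on the cycle.

Consider a test neuron, driven by the same current but emitting no pulses. If it
starts from the recorded value $a$, it fires once during the cycle, at some time
$t$. Since the input is nonnegative, comparison with a free neuron gives
\begin{equation}\label{test}
a+w/2\le\coth t,\qquad f(a)-w/2\ge-\coth(P-t) .
\end{equation}
We first take the test neuron that fires at $t=P/2$. As $\coth(P/2)\le E/2$, it
has $a\le-d/2$ and $f(a)\ge d/2$. Hence
\begin{equation}\label{mid}
f(-d/2)\ge d/2 .
\end{equation}
Next we apply \eqref{test} to the cluster $j$ selected in this cycle by
Lemma~\ref{le:lyap}. We obtain $f(a_j)\ge a_j+d$ and $a_j<w/2$. Since $f$ is
affine, it follows that
\begin{equation}\label{gain}
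f(a)\ge a+d\qquad\text{for all $a$ between $-d/2$ and $a_j$.}
\end{equation}

Call a cluster {\it high} if its recorded value is at least $-d/2$, and {\it
low} otherwise. By \eqref{mid}, a high cluster remains high, and its later
values are at least $d/2$. After finitely many cycles, then, the two classes no
longer change and all high values are positive. Let $a_+$ be the smallest high
value and $a_-$ the largest low value.

If the selected cluster is low, $a_-$ increases by at least $d$, by
\eqref{gain}. If it is high, then $a_+<w/2$ and $a_+$ increases by at least $d$.
Neither alternative can hold in all cycles from some time on. So both classes
are nonempty, and $a_+<w/2$ at the start of infinitely many cycles.

Finally, consider $r=a_+/(a_+-a_-)\in(0,1)$. If $\lambda$ is the slope of $f$,
then \eqref{mid} gives $f(0)\ge\lambda d/2$. The value of $r$ after the cycle is
\[
r+\frac{f(0)}{\lambda(a_+-a_-)}\ \ge\ r\Bigl(1+\frac d{2a_+}\Bigr) .
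\]
Thus $r$ never decreases, and it is multiplied by at least $1+d/w$ infinitely
often. This contradicts $r<1$.

\section{Existence for step pulses of arbitrary duration}
Here we prove Theorem~\ref{th:step}, in the notation of \S A. The balanced
pattern is fixed, and $G_0\ge2\pi$ denotes the given coupling. For each value of
the parameters $(P,\rho,\beta)$, we regard \eqref{Cn} as $m$ equations in $m$
unknowns, namely $G>0$ and the point $(T_n/P)$ of the open simplex. We work on
the set $U$ where
\[
S(t_n,t)>0\qquad\text{for }t_n<t\le t_{n+2}\text{ and all }n .
\]
This set is open in the unknowns and parameters jointly, and the functions $C_n$
are continuous on it.

\paragraph*{The solutions in $U$ are the phase-locked states}
A phase-locked state belongs to $U$, since $t_{n+2}-t_n<P$. Conversely, suppose
that \eqref{Cn} holds at a point of $U$, and let $\gamma(t)=[u_1(t):u_2(t)]$.
This point moves monotonically around the projective line, and it makes less
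than one circuit on each interval $[t_n,t_{n+2}]$. Equation \eqref{Cn}
determines each $\gamma(t_{n+2})$ from the three preceding points. The sequence
$\gamma(t_n)$ is therefore a projective image of the potentials $v_n$ of the
pattern. In particular it is $m$-periodic and cyclically ordered, so $\gamma$
makes exactly one circuit in a time $P$. The monodromy fixes three points and is
the identity on the projective line. Hence $I$ is closing, and we have a
phase-locked state with the given pattern.

\paragraph*{The degree is not zero}
By Lemma~\ref{le:compact}, the solutions over a compact set of parameters form a
compact subset of $U$. The Brouwer degree of the map $(C_n-c_n)_n$ is thus
defined, and it does not depend on $(P,\rho,\beta)$. For $\delta$-pulses there
is exactly one solution, by Theorem~\ref{th:class}. To see that it is
nondegenerate, note that in this case
\[
C_n=z_nz_{n+1}\sinh^2T_n,\qquad z_n:=\coth T_{n-1}+\coth T_n-Gp_n .
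\]
Let $(\dot T_n,\dot G)$ be a null vector of the linearization, so that
$\sum\dot T_n=0$, and let $\psi_n$ be the induced variation of $\log z_n$. Since
$C_n$ does not vary, $\dot T_n$ is given by \eqref{dT}. It follows that
$DR\,\psi=\dot G\,p$ and $dP(\psi)=0$. By \eqref{key} and Lemma~\ref{le:schur}
we get $\psi=0$, and the null vector vanishes. The degree is therefore $\pm1$.

\paragraph*{Adjusting the period}
Let $P_0=1/\nu_1\le\pi$, so that $P_0+\pi^2/P_0=G_0$. If $T_s/P_0$ is an
integer, any spike train of period $P_0$ generates the constant current
$G_0/P_0$. This current is closing, and every pattern carries a phase-locked
state of period $P_0$.

Otherwise, let $k=\lfloor T_s/P_0\rfloor$ and $P_-=T_s/(k+1)<P_0$. For
$P\in(P_-,P_0]$ the step pulses define a continuous path of admissible
parameters $(P,\rho,\beta)$. At $P=P_0$, all the solutions have $G\le G_0$, by
Lemma~\ref{le:closing}(a). As $P\downarrow P_-$, the measure $h$ tends to a
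constant. Any limit of the corresponding currents is constant and, as in \S A,
closing. Hence the couplings of all the solutions tend to $P_-+\pi^2/P_->G_0$.
We may thus choose $P_1\in(P_-,P_0)$ at which all the solutions have $G>G_0$.

We now use the Leray--Schauder continuation principle \cite{LS}: if the zeros of
a continuous family of maps over a compact interval form a compact subset of an
open domain, and the degree is not zero, then a connected set of zeros joins the
two ends of the interval. On such a set over $[P_1,P_0]$, the coupling takes the
value $G_0$. The corresponding state has
$\nu_1\le1/P<(k+1)/T_s\le\nu_1+1/T_s$, and this completes the proof.

\end{document}
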